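\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Mid}{\operatorname{Mid}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\polylog}{\operatorname{polylog}}
\spnewtheorem{problem2}{Problem}{\bfseries}{}
\spnewtheorem{open}{Open problem}{\bfseries}{\itshape}

\title{A Simple Deterministic Proof of the Sorting Theorem for FPGA-based Accelerators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hora, Kon\v{c}ick\'y and T\v{e}tek defined the PCRAM, a word-RAM with pipelined circuits and constant-time block copying. They showed that it sorts $n$ words of $w$ bits in expected time $\Oh(\frac nk\log n+\polylog(n,k,w))$, where $k$ is, up to a constant factor, the number of words that a bitonic sorter fitting on the accelerator can handle. We give a short proof that the same bound, with the same $k$, holds deterministically in the worst case. The algorithm is Mergesort with a single circuit, which returns the middle third of $3k$ words. Its merging step adapts a known hardware design, and its correctness follows from one counting argument.
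\end{abstract}

\section{Introduction}

An FPGA can accept a new input in every step, but it returns each answer only after a delay. A fast algorithm must therefore keep issuing work without looking at its latest answers. Hora, Kon\v{c}ick\'y and T\v{e}tek~\cite{HKT} captured this in the Pipelining Circuit RAM (PCRAM). The first result they announce for the model is a sorting algorithm with expected running time $\Oh(\frac nk\log n+\polylog(n,k,w))$ \cite[Theorem~6]{HKT}. For word size $w$ and an accelerator with $G$ gates and $I$ I/O nodes, the parameter $k$ is
\begin{equation}\label{eq:k}
k\in\Theta(\kappa),\qquad\text{where}\quad
\kappa=\min\Big(\frac Iw,\ \frac{g}{\log^2 g}\Big)
\quad\text{and}\quad g=\frac{G}{w\log w}.
\end{equation}
This paper gives a simpler proof of that theorem.

\subsection{Previous work}

The proof in~\cite{HKT} is based on randomized Quicksort. It constructs an aggregation circuit, extends aggregation to long arrays and then to batches of arrays, and reduces single and batched pivot partitioning to these problems. Short subproblems go to a separate sorting circuit. The analysis ends by quoting a bound on the expected height of a random binary search tree.

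Another route combines two published results. One can run the network of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS} on sorted blocks, replacing each comparator by a merge-and-split as in Baudet and Stevenson~\cite{BS}. This moves the difficulty into the AKS theorem. Olariu, Pinotti and Zheng~\cite{OPZ} sort optimally with a sorting network of fixed size, but they work on a dedicated architecture and not on the PCRAM.

Merging a block at a time, with the next block chosen by its first key, is standard on SIMD processors~\cite{Inoue,Chhugani}. There, half of each result is fed back into the next step, which on a PCRAM would cost one delay per block. Saitoh et al.~\cite{MMS} removed this feedback from hardware mergers, and the Wide Merge Sorter of Elsayed and Kise~\cite{WMS} does so with one network that has $3k$ inputs and $k$ outputs. We follow the account of these designs by Papaphilippou, Luk and Brooks~\cite{FLiMS}. They are the closest earlier work, and the idea of computing an output block from three input blocks should be credited to them.

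\subsection{Our contributions}

We show that this idea suffices for the whole sorting theorem. We state the merge in a \emph{trimmed} form, which omits the first and the last block of the result (Section~\ref{sec:merge}). In this form all steps are alike, and each is verified directly, without special treatment of equal keys. Trimming also removes exactly the surplus sentinels, so merges compose and ordinary Mergesort finishes the proof (Section~\ref{sec:sort}).

The proof needs no aggregation, partitioning or probability. It uses none of the theorems of~\cite{HKT}, and its only outside ingredient is Batcher's network, which is needed there as well. The resulting bound holds in the worst case.

The theorem leaves its polylogarithmic term unspecified. The term that we get in Section~\ref{sec:sort} can exceed the one computed inside the proof in~\cite{HKT}. Appendix~\ref{app}, which the main proof does not use, shows that a second circuit recovers that term too.

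\section{Preliminaries}

We write $\log x$ for $\max(1,\log_2x)$. A \emph{key} is an integer in $\{0,\dots,2^w-1\}$, and sorted means nondecreasing. For collections of keys, $X\le Y$ means that $x\le y$ for all $x\in X$ and $y\in Y$.

Circuits consist of $\wedge$, $\vee$, $\neg$ and identity gates. A circuit is \emph{synchronous} if its vertices can be arranged in levels so that the inputs form the first level, the outputs lie in the last, and each edge goes from one level to the next.

A \emph{comparator} maps $(x,y)$ to $(\min(x,y),\max(x,y))$. A \emph{layer} of a network applies comparators to disjoint pairs of keys. We use Batcher's result~\cite{Batcher} (see also \cite[Section~5.3.4]{Knuth}): for every $r$, one can construct in time polynomial in $r$ a network with $\Oh(\log^2r)$ layers that sorts $r$ keys.

\section{Model of Computation}

We use the PCRAM as defined in~\cite{HKT}. It is a word-RAM together with a fixed collection of synchronous circuits, which have at most $G$ gates and $I$ I/O nodes in total. The circuits are generated beforehand, in time polynomial in $G$ and $I$, and this time is not charged. There are two additional instructions.
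\begin{itemize}
\item \textsc{RunCircuit} takes one step and starts a circuit on a contiguous, word-aligned piece of memory. The result is written to a specified word-aligned address after a delay equal to the depth of the circuit. Meanwhile the program continues, and it may start the same circuit again.
\item \textsc{Copy} copies $\Oh(I)$ contiguous bits in constant time.
\end{itemize}
The running time includes all steps spent waiting for results.

\section{Algorithmic Results}

Let $c\le 1$ be a sufficiently small positive constant. If $c\kappa<1$, then $\kappa=\Oh(1)$ and Mergesort on the word-RAM already meets the bounds of this paper. Otherwise we fix a positive integer $k\in\Theta(\kappa)$ with $k\le c\kappa$. Such a $k$ can be computed in $\Oh(\log w)$ steps by rounding the logarithms in~\eqref{eq:k}. Since $k\le g$, we have
\begin{equation}\label{eq:budget}
kw\le cI\qquad\text{and}\qquad kw\log w\log^2k\le cG .
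\end{equation}
Put $d=\log^2k\log w$. A \emph{block} is an array of $k$ keys, and $\head(X)$ is the first key of the block $X$. For three blocks, $\Mid(X,Y,Z)$ is the block obtained by sorting their $3k$ keys and discarding the first $k$ and the last $k$.

\begin{lemma}\label{lem:circuit}
With one circuit, the PCRAM can start an evaluation of $\Mid$ on any three blocks in $\Oh(1)$ steps and obtain the result $\Oh(d)$ steps later.
\end{lemma}
\begin{proof}
Two keys are compared by a balanced binary tree over their bits, in which each node computes whether its part of the first key is smaller than, or equal to, its part of the second. A comparator thus has $\Oh(w)$ gates and depth $\Oh(\log w)$. Subdividing its edges by identity gates makes it synchronous, with $\Oh(w\log w)$ gates. The same number of identity gates carries a key through a layer in which it is not compared.

Build Batcher's network on $3k$ keys from these parts, and keep only what leads to the middle $k$ outputs. The circuit has depth $\Oh(d)$, $\Oh(kw\log w\log^2k)$ gates and $4kw$ I/O nodes, so it fits by~\eqref{eq:budget}. To start an evaluation, copy the three blocks next to each other into unused memory and call \textsc{RunCircuit}. \qed
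\end{proof}

\subsection{Merging}\label{sec:merge}

\begin{problem2}[Trimmed merge]
\strut\\
\emph{Input:} sorted arrays $A=A_0A_1\cdots A_p$ and $B=B_0B_1\cdots B_q$, divided into blocks\\
\emph{Output:} the blocks $C_1\cdots C_{p+q}$, where $C_0C_1\cdots C_{p+q+1}$ is the sorted array of all keys of $A$ and $B$
\end{problem2}

\begin{lemma}\label{lem:merge}
The trimmed merge can be computed in $\Oh(p+q)$ steps that never read a result of the circuit. The output is complete $\Oh(d)$ steps after the last of them.
\end{lemma}
\begin{proof}
Start with $i=j=0$. While at least one of $A_{i+1}$ and $B_{j+1}$ exists, select the one with the smaller head. Ties are broken arbitrarily, and if only one exists, it is selected.
\begin{itemize}
\item If it is $A_{i+1}$, start $\Mid(A_i,A_{i+1},B_j)$ as output block $i+j+1$ and increment $i$.
\item If it is $B_{j+1}$, start $\Mid(B_j,B_{j+1},A_i)$ as output block $i+j+1$ and increment $j$.
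\end{itemize}
There are $p+q$ iterations. They read only $A$ and $B$ and write to distinct output blocks, so the time bounds follow from Lemma~\ref{lem:circuit}.

By symmetry, it suffices to check an iteration that selects $A_{i+1}$. Call the $3k$ keys of $A_i,A_{i+1},B_j$ the \emph{window}, and let $M$ be its middle third. Blocks are selected in nondecreasing order of heads, so $\head(B_j)\le\head(A_{i+1})$ if $j>0$, and $\head(A_{i+1})\le\head(B_{j+1})$ if $j<q$. As $A$ and $B$ are sorted, we get
\[
\begin{aligned}
A_0\cdots A_{i-1}&\;\le\;A_i,\,A_{i+1}, &\qquad\qquad A_i,\,A_{i+1}&\;\le\;A_{i+2}\cdots A_p,\\
B_0\cdots B_{j-1}&\;\le\;B_j,\,A_{i+1}, & A_i,\,B_j&\;\le\;B_{j+1}\cdots B_q.
\end{aligned}
\]
Thus each of the $(i+j)k$ keys before the window is a lower bound on $2k$ keys of the window. Any $2k$ positions of the sorted window include one of its first $k+1$ positions, so such a key is at most $\min M$. In the same way, each key after the window is an upper bound on $2k$ keys of the window, and so it is at least $\max M$.

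Together with the lowest third of the window, this gives $(i+j+1)k$ keys outside $M$ that are at most $\min M$, while all the other keys outside $M$ are at least $\max M$. Hence $M=C_{i+j+1}$. \qed
\end{proof}

\subsection{Sorting}\label{sec:sort}

\begin{theorem}\label{thm:sort}
For $k$ as in~\eqref{eq:k}, a deterministic PCRAM algorithm sorts any $n$ keys in worst-case time
\[
\Oh\Big(\Big(\frac nk+\log^2k\log w\Big)\log n\Big)
\subseteq\Oh\Big(\frac nk\log n+\polylog(n,k,w)\Big).
\]
\end{theorem}
\begin{proof}
Let $\bot$ be the block of zeros and $\top$ the block of keys $2^w-1$. Both are built by repeated doubling, with $\Oh(\log k)$ calls of \textsc{Copy}. Pad the input with part of $\top$ so that it consists of $m=\lceil n/k\rceil$ blocks.

A \emph{run} is a sorted array of blocks of the form $\bot S\top$. Sorting the keys of two runs $\bot S\top$ and $\bot S'\top$ gives $\bot\bot S''\top\top$, where $S''$ is the sorted array of the keys of $S$ and $S'$. Their trimmed merge is therefore the run $\bot S''\top$.

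In the \emph{first phase}, turn each input block $X$ into a run by writing $\Mid(\bot,X,\top)$, which is $X$ sorted, between copies of $\bot$ and $\top$. Wait once for the results. This takes time $\Oh(m+d)$ and gives $m$ runs with $3m$ blocks in total.

In the \emph{second phase}, repeat the following pass until one run remains. Pair up the runs, apply Lemma~\ref{lem:merge} to each pair in turn, copy the unpaired run if there is one, and then wait once for all the results. The total number of blocks never grows, so a pass takes time $\Oh(m+d)$. There are $\lceil\log_2m\rceil$ passes.

If the last run is $\bot S\top$, then the first $n$ keys of $S$ are the sorted input. The total time is $\Oh((m+d)\log m)$, which gives the stated bound. \qed
\end{proof}

\section{Open Problems}

Our passes merge only two runs at a time, so the argument does not answer the following question.

\begin{open}[Fewer passes]
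If $G\in\Theta(I^2)$, can the PCRAM sort $n$ keys deterministically in time $\Oh\big(\frac nk\cdot\frac{\log n}{\log k}+\polylog(n,k,w)\big)$?
\end{open}

\appendix

\section{The Lower-Order Term}\label{app}

Theorem~\ref{thm:sort} already implies Theorem~6 of~\cite{HKT}. The proof given there ends with the more explicit expected time $\Oh((\frac nk+\log^2k+\log w)\log n+\log^2k\log w)$. Our algorithm meets this bound too if its second phase uses a shallower circuit.

\begin{theorem}
For $k$ as in~\eqref{eq:k}, a deterministic PCRAM algorithm sorts any $n$ keys in worst-case time $\Oh((\frac nk+\log w)\log n+\log^2k\log w)$.
\end{theorem}
\begin{proof}
In the second phase, evaluate $\Mid$ by a separate circuit of depth $d'$. The running time becomes $\Oh((m+d')\log m+d)$, so it suffices to achieve
\[
d'\log m\in\Oh((m+\log w)\log m+d).
\]
The new circuit will have $\Oh(kw\log w\log^2k)$ gates and $4kw$ I/O nodes, so both circuits fit when $c$ is small enough.

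Suppose that $k\ge\log w$. Each call in Lemma~\ref{lem:merge} receives a sorted list of $2k$ keys and a sorted list of $k$ keys. Batcher's odd-even merging network merges two such lists in $\Oh(\log k)$ layers~\cite{Batcher,Knuth}. Built as in Lemma~\ref{lem:circuit}, it has depth $d'\in\Oh(\log k\log w)\subseteq\Oh(k^2)$. If $m\le k^2$, then $d'\log m\in\Oh(d)$. Otherwise $d'\in\Oh(m)$.

Suppose that $k<\log w$. Compare all pairs of the $3k$ keys at once, breaking ties by position. Each comparison tree is synchronous with $\Oh(w)$ gates, since at most one unpaired node per tree level has to be delayed. From the comparison bits, compute by unary counting the bits $e_{st}$ that say whether key $s$ has rank $t$. A synchronous circuit does this in depth $\Oh(k)\subseteq\Oh(\log w)$ with $k^{\Oh(1)}\subseteq\Oh(w)$ gates. Meanwhile, $\Oh(kw\log w)$ identity gates carry the keys.

If $x_{sb}$ is bit $b$ of key $s$, then bit $b$ of the key of rank $t$ is $\bigvee_s(e_{st}\wedge x_{sb})$. Synchronous trees compute these bits for $k<t\le2k$ with $\Oh(k^2w)$ gates in depth $\Oh(\log k)$. The whole circuit has $\Oh(k^2w+kw\log w)=\Oh(kw\log w)$ gates and depth $d'\in\Oh(\log w)$, as required. \qed
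\end{proof}

\end{document}
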